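# Sliced-Wasserstein on Compact Symmetric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliced-Wasserstein (SW) distances replace one expensive transport problem by an average of one-dimensional ones. On the sphere, the slices can be taken along great circles. We extend this construction to every compact connected symmetric space, including Grassmannians and compact Lie groups. Our projections are the phases of highest weight vectors, and each weight gives one family of slices. If all primitive weights are used, SW is an invariant distance that metrizes weak convergence, and $SW_1\le W_1$. In dimension $n$, suitable laws on the weights give a reverse Hölder inequality with any exponent below $1/(n+1)$, and this range is optimal on flat tori with $n\ge2$. Our main theorem concerns irreducible spaces of compact type. There, finitely many weights suffice, whatever the rank, and $W_1\le C\,SW_1^{1/n}$, which is the exponent known to be optimal in $\mathbb R^n$.

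## 1 Introduction

Optimal transport compares distributions in a way that reflects the geometry of the underlying space, but it is costly. The Sliced-Wasserstein distance (Rabin et al., 2011) only requires projecting and sorting, and it still controls the Wasserstein distance. On a ball of $\mathbb R^n$, Bonnotte (2013) proved $W_1\le C\,SW_1^{1/(n+1)}$, and Carlier et al. (2025) obtained the optimal exponent $1/n$.

Directions, subspaces and rotations live on compact manifolds. Bonet et al. (2023) defined the spherical Sliced-Wasserstein discrepancy (SSW) by projecting on great circles. They left open its extension to other manifolds, its definiteness and its topological properties. On spheres, definiteness is now known (Quellmalz et al., 2023; Liu et al., 2024; Kaetsu et al., 2026), and the underlying half-sphere transform goes back to Groemer (1998). Slicing along geodesics has also been developed in nonpositive curvature (Bonet et al., 2025). Other constructions use different slices, such as Laplace eigenfunctions (Rustamov and Majumdar, 2020) or parallel slices of spheres and of $SO(3)$ (Quellmalz et al., 2024).

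A difficulty appears in higher rank, where geodesics come in infinitely many non-congruent families. On flat tori, Kaetsu et al. (2026) show that circular slicing gives a distance only if every rational direction is used. A Grassmannian of higher rank contains flat tori through every point, so one might expect the same obstruction there.

**Contributions.** We observe that the great-circle projection is the phase of a highest weight vector. This defines SW on every compact connected symmetric space, with explicit projections on the classical ones. We give an inversion formula, and deduce that SW is a distance when all primitive weights are used (Theorem 1). We then show that the obstruction seen on tori disappears on irreducible spaces of compact type: finitely many families of slices control $W_1$ with exponent $1/n$ (Theorem 2).

The use of highest weight vectors as plane waves is classical (Clerc, 1988; Sherman, 1990; Gindikin, 2006). So is the inversion of Radon transforms by pseudodifferential operators under the Bolker condition (Guillemin and Sternberg, 1977). The main work here is to verify that condition in every direction and to handle the singularities of the projections.

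## 2 Background

### 2.1 Wasserstein and spherical Sliced-Wasserstein distances

For probability measures $\mu,\nu$ on a compact metric space and $p\ge1$, $W_p^p(\mu,\nu)$ is the minimum of $\int d(x,y)^p\,\mathrm d\pi$ over their couplings $\pi$. By duality, $W_1(\mu,\nu)$ is the supremum of $\int\phi\,\mathrm d(\mu-\nu)$ over 1-Lipschitz functions $\phi$.

On $S^{d-1}$, an orthonormal pair $(u_1,u_2)$ defines a great circle. The nearest point to $x$ on this circle has angle
$$\arg\big(\langle u_1,x\rangle+i\langle u_2,x\rangle\big).\tag{1}$$
The quantity $SSW_p^p$ is the average over such pairs of $W_p^p$ between the projected measures.

### 2.2 Compact symmetric spaces

Throughout, $M=G/K$ is a compact connected Riemannian symmetric space of dimension $n\ge1$. Here $G$ is the identity component of the isometry group and $K$ is the stabilizer of a point $o$. The invariant measures $\mathrm dg$ and $\mathrm dx$ have mass one, and $G$ acts on functions by $(gf)(x)=f(g^{-1}x)$. We refer to Helgason (1978) for the structure theory.

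The symmetry at $x$ induces an involution $\theta_x$ of the Lie algebra $\mathfrak g$. Write $\mathfrak g=\mathfrak k\oplus\mathfrak p$ for the eigenspaces of $\theta=\theta_o$. We extend the metric of $\mathfrak p=T_oM$ to an inner product on $\mathfrak g$ invariant under $G$ and $\theta$, and then *bilinearly* to $\mathfrak g_{\mathbb C}$.

Fix a maximal abelian subspace $\mathfrak a\subset\mathfrak p$. Its dimension $r$ is the rank, and $\mathfrak m$ denotes its centralizer in $\mathfrak k$. A vector has weight $\beta\in\mathfrak a$ if each $H\in\mathfrak a$ acts on it by $-i\langle\beta,H\rangle$. The roots are the nonzero weights of $\mathfrak g_{\mathbb C}$. After choosing positive roots, let $\mathfrak n$ be the sum of their root spaces, so that $\mathfrak g_{\mathbb C}=\mathfrak k_{\mathbb C}\oplus\mathfrak a_{\mathbb C}\oplus\mathfrak n$. Define the lattice
$$\Lambda=\{\lambda\in\mathfrak a:\ \langle\lambda,H\rangle\in2\pi\mathbb Z\text{ for all }H\in\mathfrak a\text{ with }\exp(H)o=o\}.$$
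Let $\Lambda^+$ be the set of its dominant elements. Let $\Lambda_1\subset\Lambda^+$ be the set of primitive ones, that is, those not of the form $k\beta$ with $\beta\in\Lambda$ and an integer $k\ge2$.

We use the Cartan–Helgason theorem and its standard complements (Helgason, 1984, Ch. V; Takeuchi, 1994).

- **(F1)** $L^2(M)=\bigoplus_{\lambda\in\Lambda^+}V_\lambda$. The $V_\lambda$ are pairwise inequivalent irreducible representations. They consist of real-analytic functions and span a dense subspace of $C(M)$.
- **(F2)** $V_\lambda$ contains a unique highest weight vector $f_\lambda$ with $f_\lambda(o)=1$. It has weight $\lambda$ and is annihilated by $\mathfrak m$ and $\mathfrak n$. Hence
$$f_\lambda(\exp(H)x)=e^{i\langle\lambda,H\rangle}f_\lambda(x)\quad(H\in\mathfrak a),\qquad f_{\lambda+\beta}=f_\lambda f_\beta.\tag{2}$$
- **(F3)** The weights of $V_\lambda$ have norm at most $|\lambda|$. Its dimension satisfies $d_\lambda\le C(1+|\lambda|)^{n-r}$, and $-\Delta$ acts on it by a scalar that is at least $|\lambda|^2$.

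We write $\Pi_\lambda$ for the orthogonal projection on $V_\lambda$.

The space $M$ is *irreducible of compact type* if $\mathfrak g$ is semisimple and has no $\theta$-stable ideal other than $0$ and $\mathfrak g$. Then $n\ge2$ and the root system is irreducible. Examples are the compact simple Lie groups, and the spheres and Grassmannians of dimension at least two, except for the Grassmannian of planes in $\mathbb R^4$.

## 3 A Sliced-Wasserstein distance on compact symmetric spaces

We first define the projections and the distance, and then study what the slices determine. All proofs are in Appendix A.

### 3.1 Projections on circles

The complex function in (1) is a highest weight vector. We therefore set, for $g\in G$ and $\lambda\in\Lambda^+\setminus\{0\}$,
$$P^{g,\lambda}(x)=\frac1{|\lambda|}\arg f_\lambda(g^{-1}x)\ \in\ \mathbb R\big/\tfrac{2\pi}{|\lambda|}\mathbb Z .$$
The circle carries its arc-length distance.

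**Lemma 1.** *Along the unit-speed geodesic $\gamma(t)=g\exp(t\lambda/|\lambda|)o$, we have $P^{g,\lambda}(\gamma(t))=t$ and $\nabla P^{g,\lambda}(\gamma(t))=\dot\gamma(t)$. For every $\mu\in\mathcal P(M)$, the measure $P^{g,\lambda}_\#\mu$ is well defined for almost every $g$.*

Thus the projection extends the arc-length coordinate of a geodesic, and its fibers cross that geodesic orthogonally. In higher rank it need not be a nearest-point projection.

On the spaces in the table, the weights are indexed by $m\in\mathbb N^r$, and the primitive ones have $\gcd(m)=1$. Up to a constant factor, $gf_\lambda=\prod_{j=1}^r(\det Y_{[j]})^{m_j}$, where $Y_{[j]}$ is the leading $j\times j$ block of a matrix $Y(x)$. A subspace is represented by its orthogonal projector $x$.

| Space | $Y(x)$ | Uniformly distributed parameters |
|---|---|---|
| $r$-planes in $\mathbb R^d$, $2r<d$ | $(A+iB)^\top x(A+iB)$ | real orthonormal $2r$-frame $[A\ B]$ |
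| $r$-planes in $\mathbb C^d$, $2r\le d$ | $A^*xB$ | complex orthonormal $2r$-frame $[A\ B]$ |
| $SU(r+1)$ | $A^*xB$ | independent $A,B\in SU(r+1)$ |
| $SO(2r+1)$ | $(A+iB)^\top x(A'+iB')$ | two independent real orthonormal $2r$-frames |

### 3.2 Definition of SW

Let $w$ be a probability law on $\Lambda_1$. For $p\ge1$ and $\mu,\nu\in\mathcal P(M)$, define
$$SW_p^p(\mu,\nu)=\sum_{\lambda\in\Lambda_1}w(\lambda)\int_GW_p^p\big(P^{g,\lambda}_\#\mu,P^{g,\lambda}_\#\nu\big)\,\mathrm dg .$$
On a unit sphere of dimension at least two, $\Lambda_1$ has one element, and we recover SSW with circles of length $2\pi$.

**Proposition 1.** *Let $D=\pi/\min_{\lambda\in\Lambda_1}|\lambda|$. For every $w$, $SW_p$ is a $G$-invariant pseudo-distance, and*
$$SW_1\le W_1,\qquad SW_1\le SW_p\le D^{1-1/p}\,SW_1^{1/p}.$$
*If $\hat\mu_s$ is the empirical measure of $s$ independent samples of $\mu$, then $\mathbb E\,SW_p^p(\hat\mu_s,\mu)\le D^p/\sqrt s$.*

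The first inequality has constant one even though the projections are in general not Lipschitz. The last statement follows the argument of Nadjahi et al. (2020).

### 3.3 A Radon transform and its inversion

The measures $P^{g,\lambda}_\#\mu$ form a Radon transform of $\mu$. For $\lambda\in\Lambda^+\setminus\{0\}$, put
$$e_\lambda=\frac{f_\lambda}{|f_\lambda|},\qquad S_\lambda(\mu,\nu)=\int_GW_1\big(P^{g,\lambda}_\#\mu,P^{g,\lambda}_\#\nu\big)\,\mathrm dg .$$
By (2), $P^{g,k\lambda}$ is $P^{g,\lambda}$ followed by a 1-Lipschitz covering of circles. Therefore
$$S_{k\lambda}\le S_\lambda\qquad(k=1,2,\dots).\tag{3}$$

**Proposition 2.** *For $\lambda\in\Lambda^+\setminus\{0\}$, $\phi\in L^2(M)$ and $\mu\in\mathcal P(M)$,*
$$\int\Pi_\lambda\phi\,\mathrm d\mu=\frac{d_\lambda}{\|f_\lambda\|_{L^1}}\int_G(\phi,gf_\lambda)_{L^2}\int e^{i|\lambda|t}\,\mathrm d\big(P^{g,\lambda}_\#\mu\big)(t)\,\mathrm dg .\tag{4}$$
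*If $\phi$ is Lipschitz, then for all $\mu,\nu\in\mathcal P(M)$,*
$$\Big|\int\Pi_\lambda\phi\,\mathrm d(\mu-\nu)\Big|\le d_\lambda\operatorname{Lip}(\phi)\,S_\lambda(\mu,\nu).\tag{5}$$

**Theorem 1.** *Let $M$ be a compact connected symmetric space, and let $w(\lambda)>0$ for all $\lambda\in\Lambda_1$. Then $SW_p$ is a distance on $\mathcal P(M)$ that metrizes weak convergence. If moreover $w(\lambda)\ge c|\lambda|^{-r-\varepsilon}$ for some $c,\varepsilon>0$, then*
$$W_1\le C(M,c,\varepsilon)\,SW_1^{1/(n+1+\varepsilon)}.$$

### 3.4 Finitely many weights

In higher rank, Theorem 1 uses infinitely many families of slices. The next proposition shows that this can be necessary, and that a single family can fail even on a simple group.

**Proposition 3.**

*(a) On a flat torus of dimension $n\ge2$, there are no $w$ and $C$ such that $W_1\le C\,SW_1^{1/(n+1)}$.*

*(b) If $n\ge2$ and $\mathfrak g$ has a nonzero center, as for $M=U(d)$ with $d\ge2$, then no finitely supported $w$ gives a distance.*

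*(c) On $SU(d)$ with $d\ge4$, no $w$ supported on one weight gives a distance.*

We can now state the main result.

**Theorem 2.** *Let $M$ be irreducible of compact type, of dimension $n$. There is a finite set $F\subset\Lambda_1$ such that, for every law $w$ that is positive on $F$,*
$$SW_1(\mu,\nu)\le W_1(\mu,\nu)\le C(M,w)\,SW_1(\mu,\nu)^{1/n}\qquad\text{for all }\mu,\nu\in\mathcal P(M).$$
*For such $w$, each $SW_p$ is a distance that metrizes weak convergence.*

The theorem applies to every $w$ of full support, however fast it decays. The reason is that, away from the flat $g\exp(\mathfrak a)o$, the gradient of $P^{g,\lambda}$ changes its congruence class. For a single generic $\lambda$, these gradients point in every direction of $T_oM$ as $g$ varies. One family of slices then detects all but finitely many $V_\beta$, subject to a parity constraint coming from a finite covering group. Proposition 2 recovers the remaining $V_\beta$.

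## 4 Implementation

Consider $r$-planes in $\mathbb R^d$ with $2r<d$, where the distance is the Euclidean norm of the vector of principal angles. Each sample is stored as an orthonormal basis $X\in\mathbb R^{d\times r}$. An unbiased estimate of $SW_p^p$ between two empirical measures is obtained by averaging $L$ independent runs of the following steps.

1. Draw $m$ from $w$, and draw $[A\ B]$ by orthonormalizing a Gaussian $d\times2r$ matrix.
2. Set $\ell_j=m_j+\dots+m_r$, so that $|\lambda|=2\|\ell\|_2$.
3. For each sample, compute $E=(A+iB)^\top X$ and the pivots $y_1,\dots,y_r$ of Gaussian elimination without row exchanges on $EE^\top$.
4. Project the sample to $|\lambda|^{-1}\sum_j\ell_j\arg y_j$.
5. Compute $W_p^p$ on the circle of length $2\pi/|\lambda|$ (Delon et al., 2010).

**Complexity.** With $s$ samples and $p=1$, the cost is $O(Ls(dr^2+\log s))$ arithmetic operations, whichever weights are drawn.

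## 5 Conclusion and discussion

Great-circle slicing extends to all compact connected symmetric spaces. On the irreducible ones of compact type, finitely many families of slices give the same Hölder control of $W_1$ as Euclidean slicing.

Our proof gives neither $F$ nor the constant explicitly, and we do not claim that $1/n$ is optimal on each space. It remains open whether finitely many weights always suffice on reducible spaces of compact type. We have not evaluated the distance experimentally.

## A Proofs

### A.1 Proof of Lemma 1

The first identity follows from (2). The functional $X\mapsto(Xf_\lambda)(o)$ vanishes on $\mathfrak k_{\mathbb C}+\mathfrak n=\mathfrak a_{\mathbb C}^\perp$. Together with (2), this gives $\nabla\arg f_\lambda(o)=\lambda$, and (2) transports this identity along the geodesic.

The zero set of the nonzero analytic function $f_\lambda$ is negligible. So for each $x$, we have $f_\lambda(g^{-1}x)\ne0$ for almost every $g$. Fubini's theorem gives the last claim. ∎

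### A.2 Proof of Proposition 1

Invariance follows from that of $\mathrm dg$, and the triangle inequality from Minkowski's inequality. By Jensen's inequality, $SW_1\le SW_p$. Each circle has diameter at most $D$, so $W_p^p\le D^{p-1}W_1$ on it. After cutting the circle, $W_1$ is at most the integral of the absolute difference of distribution functions, over an interval of length at most $2D$. For an empirical measure, the integrand has expectation at most $1/(2\sqrt s)$. This gives the sampling bound.

To prove $SW_1\le W_1$, it suffices to integrate the following inequality against an optimal coupling:
$$\int_Gd\big(P^{g,\lambda}(x),P^{g,\lambda}(y)\big)\,\mathrm dg\le d_M(x,y).\tag{6}$$
By invariance, take $x=o$ and $y=\exp(\ell H)o$, where $H\in\mathfrak a$ is a unit vector and $\ell=d_M(x,y)$. We must bound the left side by $\ell$. It is continuous in $H$ by dominated convergence. By density, we may thus assume that $t\mapsto\exp(tH)o$ is periodic, say of period $T$.

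By (F3), the function
$$u_{g,a}(t)=\operatorname{Im}\big(e^{-ia}(gf_\lambda)(\exp(tH)o)\big)$$
is a real trigonometric polynomial with frequencies at most $|\lambda|$. For almost every $(g,a)$ it is nonzero, and then it has at most $|\lambda|T/\pi$ zeros per period. Its law under $\mathrm dg$ is invariant under translations of $t$. So its expected number of zeros in $(0,\ell)$ is at most $|\lambda|\ell/\pi$.

The angle between $(gf_\lambda)(x)$ and $(gf_\lambda)(y)$ is the measure of the set of $a\in[0,\pi)$ for which $u_{g,a}(0)u_{g,a}(\ell)<0$. Each such sign change forces a zero, so the expected angle is at most $|\lambda|\ell$. This is (6). ∎

### A.3 Proof of Proposition 2

The operator
$$\phi\longmapsto\int_G(\phi,gf_\lambda)_{L^2}\;ge_\lambda\,\mathrm dg$$
commutes with $G$ and vanishes on $V_\lambda^\perp$. By (F1) and Schur's lemma, it is a multiple of $\Pi_\lambda$. Its trace is $(e_\lambda,f_\lambda)_{L^2}=\|f_\lambda\|_{L^1}>0$, so the multiple is $\|f_\lambda\|_{L^1}/d_\lambda$. The integral is continuous in $x$ by dominated convergence, so the resulting identity holds at every point. Integrating it against $\mu$ gives (4).

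The Killing field $\operatorname{Ad}(g)\lambda/|\lambda|$ has length at most one everywhere, and it acts on $gf_\lambda$ by $-i|\lambda|$. Integration by parts gives
$$|(\phi,gf_\lambda)_{L^2}|\le\operatorname{Lip}(\phi)\,\|f_\lambda\|_{L^1}/|\lambda|.$$
Since $e^{i|\lambda|t}$ is $|\lambda|$-Lipschitz, (5) follows. ∎

### A.4 Proof of Theorem 1

If $SW_p(\mu,\nu)=0$, then all $S_\lambda(\mu,\nu)$ vanish by (3). By (5) and (F1), $\mu=\nu$. By Proposition 1, the identity map from the compact space $(\mathcal P(M),W_1)$ to $(\mathcal P(M),SW_p)$ is continuous. It is therefore a homeomorphism.

Now suppose $w(\lambda)\ge c|\lambda|^{-r-\varepsilon}$. By (3) and the convergence of $\sum_kk^{-r-\varepsilon}$,
$$\sum_{\lambda\in\Lambda^+\setminus\{0\}}|\lambda|^{-r-\varepsilon}S_\lambda\le C\,SW_1 .$$
For 1-Lipschitz $\phi$ and $t>0$, we have $\|\phi-e^{t\Delta}\phi\|_\infty\le C\sqrt t$. Using (5) and (F3), we obtain
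$$W_1\le C\sqrt t+\sum_{\lambda\ne0}e^{-t|\lambda|^2}d_\lambda S_\lambda\le C\sqrt t+C\,t^{-(n+\varepsilon)/2}SW_1 .$$
Take $\sqrt t=SW_1^{1/(n+1+\varepsilon)}$. ∎

### A.5 Proof of Proposition 3

**(a)** For primitive $\lambda$, compare $\mathrm dx$ with $(1+\cos\langle\lambda,x\rangle)\,\mathrm dx$. Testing against $\cos\langle\lambda,x\rangle/|\lambda|$ gives $W_1\ge1/(2|\lambda|)$. Only the weights $\pm\lambda$ distinguish the two measures, so $SW_1\le\pi(w(\lambda)+w(-\lambda))/|\lambda|$. The proposed inequality would force $w(\lambda)+w(-\lambda)\ge c|\lambda|^{-n}$. This is not summable, because primitive vectors have positive density when $n\ge2$.

For (b) and (c), we use the following observation. Suppose $\beta\ne0$, and $V_\beta$ is orthogonal to $e_\lambda^k$ for all $k\in\mathbb Z$ and all $\lambda$ in the support of $w$. Then, for small $\delta>0$, the distinct probability measures $\mathrm dx$ and $(1+\delta\operatorname{Re}f_\beta)\,\mathrm dx$ have the same slices.

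**(b)** The center $\mathfrak z$ of $\mathfrak g$ lies in $\mathfrak a$, and $n\ge2$ then forces $r\ge2$. Summing a suitable Weyl orbit in $\Lambda$ gives a nonzero $\beta_1\in\Lambda\cap\mathfrak z$. Choose $\beta_0\in\Lambda^+$ not parallel to $\beta_1$, and let $\beta=\beta_0+j\beta_1$. Denote components orthogonal to $\mathfrak z$ by a prime.

Suppose $\Pi_\beta e_\lambda^k\ne0$. Then $k\lambda$ is a weight of $V_\beta$. It has the same central component as $\beta$, so $|k\lambda'|\le|\beta_0'|$ by (F3). If $\lambda'\ne0$, this bounds $k$ and hence $j$. If $\lambda'=0$, then $V_\lambda$ is one-dimensional and $e_\lambda^k=f_{k\lambda}$. In that case $\beta$ is parallel to $\lambda$, which happens for at most one $j$. The observation therefore applies for large $j$.

**(c)** Identify weights with characters of the diagonal torus, and let $\omega_1,\dots,\omega_{d-1}$ be the fundamental ones. The function $e_\lambda^k$ transforms under this torus by $k\lambda$. So it is orthogonal to the matrix coefficients of any representation of which $k\lambda$ is not a weight.

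The weights of $\mathbb C^d$ form a single Weyl orbit, and so do those of $\bigwedge^2\mathbb C^d$. Detecting the first representation thus requires $\lambda\in\{\omega_1,\omega_{d-1}\}$, and detecting the second requires $\lambda\in\{\omega_2,\omega_{d-2}\}$. These sets are disjoint for $d\ge4$. ∎

### A.6 Proof of Theorem 2

From now on, $M$ is irreducible of compact type. Let $\mathcal E$ be the finite set of unit normals to the hyperplanes of $\mathfrak a$ spanned by roots. In rank one, $\mathcal E$ consists of the two unit vectors. Call $\lambda\in\Lambda^+$ *generic* if it is orthogonal to no root and to no element of $\mathcal E$. We fix a generic $\lambda$ until A.6.4.

#### A.6.1 The complex gradient

Let $G_{\mathbb C}$ be the group of inner automorphisms of $\mathfrak g_{\mathbb C}$. Let $K_{\mathbb C}$, $N$ and $L_{\mathbb C}$ be its connected subgroups with Lie algebras $\mathfrak k_{\mathbb C}$, $\mathfrak n$ and $(\mathfrak m+\mathfrak a)_{\mathbb C}$. An automorphism is *real* if it preserves $\mathfrak g$. We write $g$ for $\operatorname{Ad}(g)$.

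We use the following standard facts.

- The stabilizer of $\lambda$ in $G_{\mathbb C}$ is $L_{\mathbb C}$, we have $N\lambda=\lambda+\mathfrak n$, and $G_{\mathbb C}=\operatorname{Ad}(G)NL_{\mathbb C}$.
- The semisimple orbit $\mathcal O=K_{\mathbb C}\lambda$ is closed in $\mathfrak p_{\mathbb C}$ (Kostant and Rallis, 1971).
- The orbit $\mathcal B=Gb_0$ of $b_0=[f_\lambda]\in\mathbb P(V_\lambda)$ is a connected complex projective manifold. It is stable under $G_{\mathbb C}$ and has complex dimension $\dim_{\mathbb C}\mathfrak n$.

We write $\mathrm db$ for the $G$-invariant probability measure on $\mathcal B$.

For $b=[\zeta]\in\mathcal B$ and $x\in M$ with $\zeta(x)\ne0$, define $Z(b,x)\in\mathfrak g_{\mathbb C}$ by
$$\langle Z(b,x),X\rangle=i\,\frac{(X\zeta)(x)}{\zeta(x)},\qquad X\in\mathfrak g_{\mathbb C}.\tag{7}$$
This map is $G$-equivariant. Moreover $Z(b,o)\in\mathfrak p_{\mathbb C}$, and
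$$\operatorname{Re}Z(b,o)=\nabla\arg\zeta(o).$$
Evaluation at $o$ is $\mathfrak k_{\mathbb C}$-invariant. Hence $b\mapsto Z(b,o)$ is $K_{\mathbb C}$-equivariant on $\mathcal B_o=\{[\zeta]\in\mathcal B:\zeta(o)\ne0\}$, and $Z(kb_0,o)=k\lambda$.

We claim that $\mathcal B_o=K_{\mathbb C}b_0$. By (F2), $Z(b_0,x)-\lambda$ is orthogonal to $(\mathfrak m+\mathfrak a)_{\mathbb C}+\mathfrak n$, so it lies in $\mathfrak n$. Thus every $Z=Z(b,o)$ is $G_{\mathbb C}$-conjugate to $\lambda$. The restrictions of $\operatorname{ad}Z$ to $\mathfrak k_{\mathbb C}$ and $\mathfrak p_{\mathbb C}$ are transposes up to sign, so
$$\dim[\mathfrak k_{\mathbb C},Z]=\tfrac12\dim[\mathfrak g_{\mathbb C},Z]=\dim\mathcal B .$$
All $K_{\mathbb C}$-orbits in the connected set $\mathcal B_o$ are therefore open, which proves the claim.

Let $T=\exp(\operatorname{ad}\mathfrak a)$. For $Z=k\lambda\in\mathcal O$, define
$$T_Z=\{c\in T:\ kck^{-1}\text{ is real}\}.$$
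This does not depend on the choice of $k$, because $L_{\mathbb C}$ centralizes $T$.

Write $k=gul$ with $g\in G$, $u\in N$ and $l\in L_{\mathbb C}$. Then $c\in T_Z$ if and only if $ucu^{-1}c^{-1}\in N$ is real. The real automorphisms form a compact group, so a real unipotent automorphism is the identity. Thus $c\in T_Z$ exactly when $c$ fixes $\log u$. Consequently,
$$T_Z\text{ is the common kernel in }T\text{ of some set of roots.}\tag{8}$$
In particular, only finitely many groups $T_Z$ occur.

We will also use the following remark. If $v\in\mathfrak p$ commutes with $Z=k\lambda$, then $v=kH$ with $H\in\mathfrak a_{\mathbb C}$. Since $\operatorname{ad}v$ has imaginary spectrum and the roots span $\mathfrak a$, in fact
$$v=kH,\qquad H\in\mathfrak a,\qquad |H|=|v|,\qquad\langle Z,v\rangle=\langle\lambda,H\rangle.\tag{9}$$

**Lemma 2.** *Let $b=kb_0$ and $Z=k\lambda$, with $k\in K_{\mathbb C}$.*

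*(i) If $T_Z$ is finite, then $\operatorname{Re}:\mathcal O\to\mathfrak p$ is a submersion at $Z$, and $b'\mapsto\operatorname{Re}Z(b',o)$ is a submersion at $b$.*

*(ii) If $T_Z$ is trivial and $Z(b,y)=Z$, then $\theta_y=\theta$.*

*Proof.* (i) Both differentials have image $\operatorname{Re}[\mathfrak k_{\mathbb C},Z]$. A vector $v\in\mathfrak p$ orthogonal to this image commutes with $Z$. By (9), $\exp(t\operatorname{ad}H)\in T_Z$ for all real $t$. Hence $H=0$ and $v=0$.

(ii) Write $y=go$. By the claim above, $g^{-1}b=k'b_0$ for some $k'\in K_{\mathbb C}$. Then $gk'\lambda=Z(b,y)=k\lambda$, so $gk'=kl$ with $l\in L_{\mathbb C}$. Factor $l=am$, where $a\in\exp(\operatorname{ad}\mathfrak a_{\mathbb C})$ and $m$ commutes with $\theta$. Since $\theta a\theta=a^{-1}$,
$$\theta_y\theta=(kl)\theta(kl)^{-1}\theta=ka^2k^{-1}.$$
This automorphism is real, so its eigenvalues have modulus one. It follows that $a^2\in T$, and then that $a^2\in T_Z=\{1\}$. ∎

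#### A.6.2 The gradients reach every direction

**Lemma 3.** *For every nonzero $\xi\in\mathfrak p$, there are $t>0$ and $Z\in\mathcal O$ such that $\operatorname{Re}Z=t\xi$ and $T_Z$ is trivial.*

*Proof.* **Step 1: every sufficiently large $X\in\mathfrak p$ belongs to $\operatorname{Re}\mathcal O$.** On the closed set $\mathcal O$, we have $|\operatorname{Re}Z|^2-|\operatorname{Im}Z|^2=|\lambda|^2$. So $|\operatorname{Re}Z-X|^2$ attains its minimum at some $Z\in\mathcal O$. Suppose that $v=X-\operatorname{Re}Z$ is nonzero.

Vary $Z$ along $\exp(s\operatorname{ad}\kappa)Z$, with $\kappa\in\mathfrak k_{\mathbb C}$. The first-order condition gives $[Z,v]=0$. The second-order condition is
$$|\operatorname{Re}[\kappa,Z]|^2+\operatorname{Re}\langle[\kappa,Z],[\kappa,v]\rangle\ge0.\tag{10}$$

Let $\mathfrak e=[\mathfrak k,v]\subset\mathfrak p$, and invert $\operatorname{ad}v$ on its image. On $\mathfrak e_{\mathbb C}$, consider
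$$B=\operatorname{ad}Z\,(\operatorname{ad}v)^{-1}=B_1+iB_2 .$$
The real operators $B_1,B_2$ are symmetric, being products of commuting skew-symmetric operators. By (9), $\ker\operatorname{ad}Z\subset\ker\operatorname{ad}v$, so $B$ is invertible. Taking $\kappa$ in the image of $\operatorname{ad}v$ and setting $u=[\kappa,v]$, we rewrite (10) as
$$Q(u):=|\operatorname{Re}Bu|^2+\operatorname{Re}\langle Bu,u\rangle\ge0\qquad(u\in\mathfrak e_{\mathbb C}).$$
We test this inequality in three ways.

- Taking $u=iB^{-1}q$ with $q$ real gives $\operatorname{Re}(B^{-1})\le0$. Since $\operatorname{Re}(B^{-1})=(B^{-1})^*B_1B^{-1}$, we get $B_1\le0$.
- Taking $u$ real gives $B_1^2+B_1\ge0$.
- If $u$ is real and $B_1u=0$, then $Q(u)=0$, so $u$ lies in the kernel of the polar form of $Q$. Pairing it with $B^{-1}u$ gives $|u|^2=0$.

Together these show that $B_1\le-I$. Equivalently, $\operatorname{ad}X\,(\operatorname{ad}v)^{-1}=B_1+I\le0$ on $\mathfrak e$.

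Conjugate the commuting pair $X,v$ into $\mathfrak a$ by an element of $K$. The last inequality says that $\langle\alpha,X\rangle\langle\alpha,v\rangle\le0$ for every root $\alpha$. So $X$ and $-v$ lie in a common closed Weyl chamber. In an irreducible root system, any two nonzero vectors of a closed chamber have positive inner product. By compactness,
$$\langle X,v\rangle\le-c_0|X||v|$$
for some $c_0>0$ depending only on $M$. On the other hand, (9) gives
$$\langle X,v\rangle=|v|^2+\operatorname{Re}\langle Z,v\rangle\ge-|\lambda||v|.$$
These inequalities are incompatible when $|X|>|\lambda|/c_0$.

**Step 2: for all but finitely many $t$, every $Z\in\mathcal O$ with $\operatorname{Re}Z=t\xi$ has finite $T_Z$.** Suppose $Z=k\lambda$ has real part $t\xi$ and $T_Z$ is infinite. By (8), the Lie algebra of $T_Z$ contains $\operatorname{ad}H$ for some $H\in\mathcal E$. Then $v=kH$ lies in $\mathfrak p$ and commutes with $Z$, hence with $\xi$. By genericity,
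$$t\langle\xi,v\rangle=\langle\lambda,H\rangle\ne0 .$$
Conjugate $\xi$ and $v$ simultaneously into $\mathfrak a$. Only finitely many elements of $\mathfrak a$ have the same adjoint spectrum as $\xi$ or as an element of $\mathcal E$. So $\langle\xi,v\rangle$, and with it $t$, belongs to a finite set.

**Step 3: removing the finite group.** Choose $X=t\xi$ with $t>0$ as in Steps 1 and 2. By Lemma 2(i),
$$\mathcal F=\{Z\in\mathcal O:\operatorname{Re}Z=X\}$$
is a nonempty manifold, with tangent space $[\mathfrak k_{\mathbb C},Z]\cap i\mathfrak p$ at $Z$. Suppose that $T_Z$ is nontrivial for every $Z\in\mathcal F$. By (8), finitely many closed sets $\{Z:c\in T_Z\}$ with $c\ne1$ cover $\mathcal F$. One of them has an interior point $Z=k\lambda$ relative to $\mathcal F$.

For this $c$, put $h=kck^{-1}$ and $\mathfrak r=(I-h)\mathfrak g\ne0$. The space $\mathfrak r$ is the orthogonal complement of the fixed algebra $\mathfrak g^h$. It is $\theta$-stable because $\theta h\theta=h^{-1}$. The automorphism $h$ fixes $\ker\operatorname{ad}Z=k(\mathfrak m+\mathfrak a)_{\mathbb C}$ pointwise. Hence $\operatorname{ad}Z$ is invertible on $\mathfrak r_{\mathbb C}$, and it exchanges $(\mathfrak r\cap\mathfrak k)_{\mathbb C}$ and $(\mathfrak r\cap\mathfrak p)_{\mathbb C}$.

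For $q\in\mathfrak r\cap\mathfrak p$, let $\kappa\in(\mathfrak r\cap\mathfrak k)_{\mathbb C}$ solve $[\kappa,Z]=iq$. The vector $iq$ is tangent to $\mathcal F$. The map $k'\lambda\mapsto k'ck'^{-1}$ takes real values on $\mathcal F$ near $Z$, and its derivative along $iq$ is $\operatorname{ad}(\kappa-h\kappa)\,h$. Thus $(I-h)\kappa$ is real, and so is $\kappa$. It follows that
$$[\kappa,X]=\operatorname{Re}(iq)=0 .$$
By equality of dimensions, these $\kappa$ fill $\mathfrak r\cap\mathfrak k$.

Since $h$ is real and fixes $Z$, it fixes $X$. So $\operatorname{ad}X$ is a skew-symmetric operator on $\mathfrak r$ that exchanges $\mathfrak r\cap\mathfrak k$ and $\mathfrak r\cap\mathfrak p$. It vanishes on the first, hence on all of $\mathfrak r$.

Finally, $[\mathfrak g^h,\mathfrak r]\subset\mathfrak r$, so the subalgebra generated by $\mathfrak r$ is a nonzero $\theta$-stable ideal. By irreducibility it equals $\mathfrak g$. Then $X$ is central, which contradicts $X\ne0$. ∎

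#### A.6.3 An elliptic operator controlled by the slices

The next lemma handles the points where a projection is undefined.

**Lemma 4.** *Let $h\not\equiv0$ be holomorphic near $b_1\in\mathcal B$, with $h(b_1)=0$, and let $A>0$. There is a neighborhood $U$ of $b_1$ such that*
$$\int a(b)\,e^{ik(\arg h(b)-\Phi(b))}\,\mathrm db=O(|k|^{-j})\qquad(k\in\mathbb Z,\ |k|\to\infty)$$
*for every $j$, every $a\in C_c^\infty(U)$, and every smooth real $\Phi$ with $|\mathrm d\Phi|\le A$. The bounds are uniform when $a$ and $\Phi$ range over bounded subsets of $C^\infty$.*

*Proof.* By resolution of singularities (Hironaka, 1964), there is a proper holomorphic map $\varpi$ from a complex manifold onto a neighborhood of $b_1$, biholomorphic over $\{h\ne0\}$, such that $h\circ\varpi$ is locally a monomial times a unit. At each point of $\varpi^{-1}(b_1)$, we absorb the unit into a coordinate. This gives centered coordinates in which
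$$h\circ\varpi=z_1^{m_1}z_2^{m_2}\cdots,\qquad m_1\ge1 .$$
Write $z_1=\rho e^{i\varphi}$. Then $\partial_\varphi\arg(h\circ\varpi)=m_1$, while $|\partial_\varphi(\Phi\circ\varpi)|\le CA\rho\le1/2$ on a small polydisc.

By properness, finitely many such polydiscs cover $\varpi^{-1}(\overline U)$ when $U$ is small. Pull back the integral, noting that $\mathrm db$ pulls back to a smooth density, and take a partition of unity. On each polydisc, the phase has $\varphi$-derivative at least $1/2$, and its higher $\varphi$-derivatives are bounded. Repeated integration by parts in $\varphi$ gives the result. ∎

The fibers of $x\mapsto\theta_x$ are the orbits of a finite abelian group $\Gamma$, which acts freely on $M$ and commutes with $G$. This is the deck group of the covering of the adjoint space (Helgason, 1978, Ch. VII, §9). On the sphere it is $\{\pm I\}$. By (F1), $\Gamma$ acts on $V_\lambda$ through a character: $\zeta(\gamma x)=\chi_\lambda(\gamma)\zeta(x)$. All the functions in $V_\lambda$ therefore descend to
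$$M_\lambda=M/\ker\chi_\lambda .$$
We identify functions on $M_\lambda$ with their lifts to $M$.

**Lemma 5.** *There is a $G$-invariant, elliptic, classical pseudodifferential operator $\mathcal N$ of order $1-n$ on $M_\lambda$ such that*
$$\Big|\int\mathcal N\phi\,\mathrm d(\mu-\nu)\Big|\le C\|\phi\|_{C^1}\,S_\lambda(\mu,\nu)\tag{11}$$
*for all $\phi\in C^\infty(M_\lambda)$ and $\mu,\nu\in\mathcal P(M)$.*

*Proof.* Fix a unit vector $\xi\in\mathfrak p$. By Lemma 3, choose $b_1\in\mathcal B_o$ such that $Z=Z(b_1,o)$ has real part $t\xi$, with $t>0$, and $T_Z$ is trivial. Near $b_1$, choose representatives $\zeta_b$ that depend holomorphically on $b$, and put $\vartheta_b=\arg\zeta_b$.

Let $\psi\ge0$ on $\mathcal B$ and $\eta\ge0$ on $M_\lambda$ be smooth cutoffs, positive at $b_1$ and $o$ respectively, with small supports. For $b\in\operatorname{supp}\psi$, the map $\vartheta_b$ is a submersion near $\operatorname{supp}\eta$. So $(\vartheta_b)_\#(\eta\phi\,\mathrm dx)$ has a smooth density $R_b\phi$ on $\mathbb R/2\pi\mathbb Z$, with $\|R_b\phi\|_{C^1}\le C\|\phi\|_{C^1}$. Define
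$$\mathcal N_\xi\phi(y)=\int_{\mathcal B}\psi(b)\,(R_b\phi)(\vartheta_b(y))\,\mathrm db .$$
This function is defined at every $y$, and it is continuous by dominated convergence. If $b=gb_0$, then $\vartheta_b$ and $|\lambda|P^{g,\lambda}$ differ by a rotation. Fubini's theorem and duality on the circle thus give (11) for $\mathcal N_\xi$.

The kernel of $\mathcal N_\xi$ is
$$\eta(x)\int\psi(b)\,\delta\big(\vartheta_b(y)-\vartheta_b(x)\big)\,\mathrm db=\frac{\eta(x)}{2\pi}\sum_{k\in\mathbb Z}I_k(y,x),$$
where
$$I_k(y,x)=\int\psi(b)\,e^{ik(\vartheta_b(y)-\vartheta_b(x))}\,\mathrm db .$$

*The kernel for $y$ near $o$.* In normal coordinates, write
$$\vartheta_b(y)-\vartheta_b(x)=(y-x)\cdot\Xi(b,x,y),$$
with $\Xi$ smooth and $\Xi(b,o,o)=\operatorname{Re}Z(b,o)$. By Lemma 2(i), there is a neighborhood $U_0$ of $o$ such that $b\mapsto\Xi(b,x,y)$ is a nonvanishing submersion near $b_1$ for all $x,y\in U_0$. It pushes $\psi\,\mathrm db$ forward to a smooth density $a(\omega,x,y)\ge0$, compactly supported in $\omega\ne0$.

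Using $\delta(s)=(2\pi)^{-1}\int e^{i\tau s}\,\mathrm d\tau$, the kernel becomes
$$\frac{\eta(x)}{2\pi}\int_{\mathbb R^n}e^{i(y-x)\cdot\omega}\,\tilde a(\omega,x,y)\,\mathrm d\omega,\qquad\tilde a(\omega,x,y)=\int_{\mathbb R}a(\omega/\tau,x,y)\,|\tau|^{-n}\,\mathrm d\tau .$$
The amplitude $\tilde a$ is smooth for $\omega\ne0$ and homogeneous of degree $1-n$. It is nonnegative, and it is positive at $(\xi,o,o)$. Its singularity at $\omega=0$ is integrable and only contributes a smooth kernel.

*The kernel for $y$ near a point $y_0\notin U_0$.* We show that the kernel is smooth there, provided the supports of $\psi$ and $\eta$ are small enough. There are three cases.

1. Suppose $\zeta_{b_1}(y_0)\ne0$ and $Z(b_1,y_0)\ne Z$. By (7), the holomorphic function $b\mapsto\log(\zeta_b(y_0)/\zeta_b(o))$ has nonzero differential at $b_1$, and so does its imaginary part. By nonstationary phase, $I_k$ and all its derivatives decay rapidly in $k$.

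2. Suppose $\zeta_{b_1}(y_0)\ne0$ and $Z(b_1,y_0)=Z$. By Lemma 2(ii), $y_0=\gamma o$ for some $\gamma\in\Gamma$. Since $y_0\ne o$ in $M_\lambda$, we have $\chi_\lambda(\gamma)\ne1$. The phase difference then stays away from $0$ modulo $2\pi$, and the kernel vanishes.

3. Suppose $\zeta_{b_1}(y_0)=0$. Write $y=g_yy_0$, with $g_y\in G$ smooth in $y$ and $g_{y_0}=1$. The phase difference is $G$-invariant, so
$$I_k(y,x)=\int\psi(g_yb)\,e^{ik(\arg\zeta_b(y_0)-\vartheta_b(g_y^{-1}x))}\,\mathrm db .$$
The holomorphic function $h(b)=\zeta_b(y_0)$ is not identically zero, because $(gf_\lambda)(y_0)\ne0$ for almost every $g$. The singular part of the phase no longer depends on $(x,y)$. Derivatives in $(x,y)$ therefore only produce powers of $k$ and smooth amplitudes. By Lemma 4, $I_k$ and all its derivatives decay rapidly.

Since $M_\lambda\setminus U_0$ is compact, one choice of $\psi$ and $\eta$ works for all $y_0$. So $\mathcal N_\xi$ is a classical pseudodifferential operator of order $1-n$. Its principal symbol is nonnegative, and it is positive at $(o,\xi)$.

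By compactness of the unit sphere of $\mathfrak p$, a finite sum $\sum_j\mathcal N_{\xi_j}$ has positive principal symbol in every direction at $o$. Set
$$\mathcal N=\int_Gg\Big(\sum_j\mathcal N_{\xi_j}\Big)g^{-1}\,\mathrm dg .$$
This operator is invariant and elliptic. It satisfies (11), because $S_\lambda$ and the $C^1$ norm are invariant. ∎

#### A.6.4 End of the proof

By (F1), $\mathcal N$ acts by a scalar on each $V_\beta\subset L^2(M_\lambda)$. By ellipticity, the set $E_\lambda$ of those $\beta$ for which this scalar vanishes is finite. Put $\Pi=\sum_{\beta\in E_\lambda}\Pi_\beta$. The elliptic operator $\mathcal N+\Pi$ and its adjoint are injective. So it has an inverse $\mathcal Q$, which is pseudodifferential of order $n-1$, and
$$\phi=\mathcal N\mathcal Q\phi+\Pi\phi .$$

For non-integer $s>0$, the operator $\mathcal Q$ maps $C^{s+n-1}$ boundedly to $C^s$ (Taylor, 1996, Ch. 13, §8). Interpolating between $s=1/2$ and $s=3/2$ gives
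$$\|\mathcal Q\phi\|_{C^1}\le C\,[\phi],\qquad[\phi]:=\|\phi\|_{C^{n-1/2}}^{1/2}\,\|\phi\|_{C^{n+1/2}}^{1/2}.$$
Combining this with (11) and (5), we obtain for all $\phi\in C^\infty(M_\lambda)$
$$\Big|\int\phi\,\mathrm d(\mu-\nu)\Big|\le C\,[\phi]\Big(S_\lambda+\sum_{\beta\in E_\lambda\setminus\{0\}}S_\beta\Big)(\mu,\nu).\tag{12}$$

We now pass from the quotients to $M$. Since $\Gamma$ acts freely, each of its characters $\chi$ occurs in $L^2(M)$, and so equals $\chi_\beta$ for some $\beta\in\Lambda^+$. If $\lambda_0$ is generic and $j$ is large, then $\lambda_\chi=\beta+j|\Gamma|\lambda_0$ is generic. It has character $\chi$ by (2).

Let $F$ be the set of primitive weights that divide one of the $\lambda_\chi$, or one of the nonzero elements of the sets $E_{\lambda_\chi}$. This set is finite and depends only on $M$.

Any $\phi\in C^\infty(M)$ is the sum of its $\Gamma$-isotypic components $\phi_\chi$. Each $\phi_\chi$ descends to $M_{\lambda_\chi}$ and satisfies $[\phi_\chi]\le C[\phi]$. If $w$ is positive on $F$, then (12) and (3) give
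$$\Big|\int\phi\,\mathrm d(\mu-\nu)\Big|\le C\,[\phi]\;SW_1(\mu,\nu).$$

Finally, let $\phi$ be 1-Lipschitz with $\phi(o)=0$, and let $0<\epsilon\le1$. Mollification gives a smooth $\phi_\epsilon$ with $\|\phi-\phi_\epsilon\|_\infty\le C\epsilon$ and $\|\phi_\epsilon\|_{C^s}\le C_s\epsilon^{1-s}$ for $s\ge1$. Since $n\ge2$, this yields $[\phi_\epsilon]\le C\epsilon^{1-n}$. By duality,
$$W_1\le C\epsilon+C\epsilon^{1-n}SW_1 .$$
If $SW_1=0$, let $\epsilon\to0$. If $0<SW_1\le1$, take $\epsilon=SW_1^{1/n}$. If $SW_1>1$, use $W_1\le\operatorname{diam}M$. In every case $W_1\le C\,SW_1^{1/n}$. The other assertions of Theorem 2 follow from Proposition 1. ∎
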